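# Weak but not strong convergence from every nonzero starting point for a proximal mapping with convex displacement and for the CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tianchai (J. Inequal. Appl. 2018) proved strong convergence of a viscosity gradient projection method for split problems governed by a firmly nonexpansive mapping $T$ whose displacement $\|x-Tx\|$ is convex. In this paper, we show that the viscosity term cannot be dispensed with, even when the solution is unique and the starting point is chosen freely among the other points. On every infinite-dimensional real Hilbert space we construct a proximal mapping with convex displacement and unique fixed point $0$ whose iterates converge weakly, but not strongly, from *every* nonzero starting point. No choice of relaxation parameters in $[0,2]$ gives strong convergence to $0$. We also obtain a hyperplane and a closed convex cone whose alternating projections fail to converge in norm from every nonzero point of the hyperplane. This strengthens the examples of Genel and Lindenstrauss, Baillon, Güler and Hundal, which concern specially chosen starting points. On our examples, with a contraction $h=\alpha I$, $0\le\alpha<1$, we find the exact order of the error of Tianchai's method. It converges strongly if and only if the viscosity weights have a divergent sum.

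**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Split feasibility problem; Split common fixed point problem; Gradient projection method; Convex displacement; Alternating projections

## 1 Introduction

Let $H$ and $K$ be real Hilbert spaces and let $A:H\to K$ be a bounded linear operator. For closed convex sets $C\subset H$ and $Q\subset K$, the *split feasibility problem* (SFP) of Censor and Elfving [2] asks for
$$x^*\in C\quad\text{such that}\quad Ax^*\in Q. \tag{1.1}$$
For mappings $S:H\to H$ and $T:K\to K$, the *split common fixed point problem* (SCFP) of Censor and Segal [3] asks for
$$x^*\in \operatorname{Fix}(S)\quad\text{such that}\quad Ax^*\in \operatorname{Fix}(T). \tag{1.2}$$
The SFP is the case $S=P_C$, $T=P_Q$.

In [4], Byrne introduced the CQ algorithm
$$x_{n+1}=P_C\bigl(x_n-\lambda A^*(I-P_Q)Ax_n\bigr),\qquad 0<\lambda<2/\|A\|^2. \tag{1.3}$$
In infinite dimensions it is only guaranteed to converge weakly. To obtain strong convergence, Xu [5] and Tian and Zhang [6] added a Tikhonov term, and Tang et al. [7] added a viscosity term.

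In [1], Tianchai combined both terms in the scheme
$$x_{n+1}=\alpha_nx_n+\beta_nh(x_n)+\gamma_nS(x_n-\lambda_nv_n),\qquad v_n=A^*(I-T)Ax_n+\epsilon_nx_n, \tag{1.4}$$
where $h$ is a contraction, $\alpha_n+\beta_n+\gamma_n=1$, $v_n\neq0$ and
$$\lambda_n=\frac{\rho_ng_n}{\|v_n\|^2+\|v_n\|+\rho_ng_n},\qquad g_n=\frac12\|(I-T)Ax_n\|^2+\frac{\epsilon_n}2\|x_n\|^2. \tag{1.5}$$
He assumed that (1.2) is consistent, that $S$ and $T$ are firmly nonexpansive, and that the *displacement* $x\mapsto\|x-Tx\|$ is convex. He proved strong convergence to a solution under the following conditions:

- (C1) $\{\rho_n\}$ and $\{\alpha_n\}$ lie in compact subsets of $(0,2)$ and $(0,1)$, respectively; $\beta_n,\gamma_n\in(0,1)$; $\beta_n\to0$; and $0\le\epsilon_n\le\beta_n^{2m}$ for some $m>1$.
- (C2) $\sum_{n=0}^\infty\beta_n=\infty$.

The obvious firmly nonexpansive mappings with convex displacement are the projections and the affine ones. In both classes the iterates converge strongly whenever a fixed point exists (see [8] for the affine case). One may therefore hope to drop (C2) when the solution is unique and $A=S=I$. Failing that, one may hope to drop it for well-chosen starting points or step sizes.

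The known counterexamples do not settle this. In [9], Genel and Lindenstrauss constructed a firmly nonexpansive iteration that converges weakly but not strongly. Baillon [10] did the same for a subgradient flow, and Güler [11] for the proximal point algorithm. In [12], Hundal gave such an example for alternating projections, from which further proximal examples were derived in [13, 14]. Recently, Bauschke and Tung [15] showed that the Cesàro means of firmly nonexpansive iterates need not converge strongly either. Closest to the convexity requirement is Véron's example [16] for the inclusion $\ddot u\in\partial V(u)$, whose bounded solutions can be read as a first-order flow with convex squared speed.

Each of these works constructs particular bad orbits. For three linear projections, Kopecká and Paszkiewicz [17] obtained divergence from every nonzero point, but there the order of the projections depends on the point. We know of no earlier firmly nonexpansive mapping with a unique fixed point for which every nonconstant orbit fails to converge in norm, with or without convex displacement.

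In this paper, we construct such a mapping. It is a proximal mapping with convex displacement (Theorem 3.1). Part of the failure is forced by the displacement function alone: every firmly nonexpansive mapping with comparable displacement fails on an open cone of starting points (Theorem 3.4). We then transfer the example to the SFP (Theorem 4.1) and determine the order of the error of (1.4) on both examples when $h=\alpha I$, $0\le\alpha<1$ (Theorem 4.2).

Three ideas are borrowed. Rapidly decreasing weights and turning angles with summable squares come from the classical examples [9, 10, 12]. Lemma 2.3 is a case of the square root of a subdifferential, due to Barbu [18] and Brezis [19] (see also [20]). Lemma 3.3 imitates the positive commutator argument of spectral theory [21]. We apply that argument to a family of convex cones that shrinks under a norm-continuous orthogonal group, and this is what gives control of all orbits at once.

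## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $d(x,C)$ for the distance from $x$ to $C$. A mapping $F$ is *firmly nonexpansive* if
$$\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle,\qquad\forall x,y\in H.$$
This holds if and only if $I-F$ is firmly nonexpansive. A mapping or function $F$ is *$k$-homogeneous* if $F(rx)=r^kF(x)$ for all $r>0$. A differentiable $2$-homogeneous function $f$ has a $1$-homogeneous gradient and satisfies $\langle\nabla f(x),x\rangle=2f(x)$. The convex conjugate of $f$ is denoted by $f^*$.

**Lemma 2.1** (Moreau, Baillon and Haddad; see [22]) *For a continuous convex function $f:H\to\mathbb R$, the following are equivalent:*

- (i) *$\frac12\|\cdot\|^2-f$ is convex;*
- (ii) *$f$ is Fréchet differentiable and $\nabla f$ is nonexpansive;*
- (iii) *$f$ is Fréchet differentiable and $\nabla f$ is firmly nonexpansive.*

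*In this case*
$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac12\|z\|^2. \tag{2.1}$$
*Moreover, $j=(f^*-\frac12\|\cdot\|^2)^*$ is proper, convex and lower semicontinuous, and*
$$f(x)=\min_y\bigl\{j(y)+\tfrac12\|x-y\|^2\bigr\}.$$
*The minimum is attained at $\operatorname{prox}_jx=x-\nabla f(x)$.*

**Lemma 2.2** *Let $F$ be firmly nonexpansive with $F0=0$, and let*
$$x_{n+1}=x_n-\tau_nFx_n,\qquad \tau_n\in[0,1]. \tag{2.2}$$
*Then each $I-\tau_nF$ is nonexpansive and*
$$\|x_n\|^2-\|x_{n+1}\|^2\ge\tau_n\langle Fx_n,x_n\rangle\ge\tau_n\|Fx_n\|^2. \tag{2.3}$$
*If $\sum\tau_n=\infty$, then $\{x_n\}$ converges weakly to a zero of $F$.*

The first two assertions follow by expanding the squares. The last is the Krasnosel'skiĭ–Mann theorem [23] for the nonexpansive mapping $I-2F$ with parameters $\tau_n/2$.

The next lemma is essentially known [18, 19]. We prove the version that we need.

**Lemma 2.3** *Let $V:H\to[0,\infty)$ be convex and $2$-homogeneous, with nonexpansive gradient. Then there is a convex $2$-homogeneous function $\psi:H\to[0,\infty)$ with firmly nonexpansive gradient such that $\|\nabla\psi\|^2=2V$.*

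*Proof* For continuous, piecewise $C^1$ paths $u:[0,\infty)\to H$, put
$$J(u)=\int_0^\infty\Bigl(\tfrac12\|\dot u\|^2+V(u)\Bigr)dt,\qquad \psi(x)=\inf\{J(u):u(0)=x\}.$$
Since $V\le\frac12\|\cdot\|^2$, the path $e^{-t}x$ gives $0\le\psi(x)\le\frac12\|x\|^2$. The function $\psi$ inherits convexity and $2$-homogeneity from $J$, and it is continuous because it is locally bounded. Comparing $u$ with $u\pm e^{-t}z$ and applying (2.1) to $V$, we obtain
$$\psi(x+z)+\psi(x-z)-2\psi(x)\le\int_0^\infty2e^{-2t}\|z\|^2dt=\|z\|^2.$$
Thus $\frac12\|\cdot\|^2-\psi$ is convex, and $\nabla\psi$ is firmly nonexpansive by Lemma 2.1.

Paths that begin with the segment $x+tv$, $0\le t\le r$, show that
$$\psi(x)\le r\bigl(\tfrac12\|v\|^2+V(x)\bigr)+o(r)+\psi(x+rv).$$
Taking $v=-\nabla\psi(x)$ and letting $r\downarrow0$ gives $\|\nabla\psi(x)\|^2\le2V(x)$.

Suppose that this inequality is strict at $x$. Then $V-\frac12\|\nabla\psi\|^2\ge a>0$ on some ball centered at $x$. A path from $x$ with $J(u)\le\psi(x)+1$ satisfies $\|u(t)-x\|^2\le2t(\psi(x)+1)$. It therefore stays in this ball up to a time $r>0$ that does not depend on $u$. On $[0,r]$ we have
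$$\tfrac12\|\dot u\|^2+V(u)\ge a-\langle\nabla\psi(u),\dot u\rangle.$$
The rest of the path costs at least $\psi(u(r))$. Hence $J(u)\ge\psi(x)+ar$ for all such paths, which contradicts the definition of $\psi(x)$. ∎

## 3 Main result

**Theorem 3.1** *Let $H$ be an infinite-dimensional real Hilbert space. There is a convex $2$-homogeneous function $f:H\to[0,\infty)$ with nonexpansive gradient such that $T=I-\nabla f$ has the following properties.*

- (i) *$T$ is a proximal mapping, hence firmly nonexpansive. Its displacement is convex, and $\operatorname{Fix}(T)=\{0\}$.*
- (ii) *For every $x_0\ne0$ there is $c(x_0)>0$ such that, for every sequence $\{\sigma_n\}\subset[0,2]$, the iterates*
$$x_{n+1}=x_n-\sigma_n(I-T)x_n$$
*satisfy $c(x_0)\le\|x_n\|\le\|x_0\|$ for all $n$. If $\sum\sigma_n=\infty$, then $x_n\rightharpoonup0$.*
- (iii) *The function $g(x)=\frac12\|x-Tx\|^2$ is Fréchet differentiable, and (ii) also holds with $\nabla g$ in place of $I-T$.*

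Since $c(x_0)$ does not depend on $\{\sigma_n\}$, the theorem covers every adaptive rule with steps in $[0,2]$.

We work in the space $E$ of real functions $x\in L^2(\mathbb R)$ whose Fourier transform $\int x(t)e^{-i\xi t}dt$ vanishes outside $[-1,1]$. This is a separable infinite-dimensional Hilbert space. Its elements are smooth, and $x\mapsto x'(t)$ is a continuous linear functional for each $t$. The translations $(U_rx)(t)=x(t-r)$ form an orthogonal group on $E$. By Plancherel's theorem, $x'\in E$ and
$$\|x'\|\le\|x\|,\qquad\langle x,x'\rangle=0,\qquad\|U_rx-x\|\le|r|\,\|x\|,\qquad\lim_{r\to0}\frac{U_{-r}x-x}{r}=x'. \tag{3.1}$$

For $s\in\mathbb R$, define
$$C_s=\{x\in E: x\text{ is nondecreasing on }(-\infty,s]\},\qquad P_s=P_{C_s},\qquad D_x(s)=d(x,C_s)^2.$$
The sets $C_s$ are closed convex cones. They decrease as $s$ increases, and $U_rC_s=C_{s+r}$.

**Lemma 3.2** *Each $C_s$ contains a nonzero element. For each $x\in E$, the function $D_x$ is nondecreasing and Lipschitz, with limit $0$ at $-\infty$ and limit $\|x\|^2$ at $+\infty$.*

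*Proof* Monotonicity is clear. Since $d(x,C_{s+r})=d(U_{-r}x,C_s)\le\|x\|$, the Lipschitz property follows from (3.1).

A nondecreasing function in $L^2(\mathbb R)$ is zero, so $\bigcap_sC_s=\{0\}$. The family $P_sx$ is bounded, and its weak cluster points as $s\to+\infty$ lie in every cone. Hence $P_sx\rightharpoonup0$ and
$$D_x(s)=\|x\|^2-\langle x,P_sx\rangle\to\|x\|^2.$$

It remains to show that $\bigcup_sC_s$ is dense. This gives the limit at $-\infty$. It also shows that one cone, and hence each of its translates, is nontrivial.

The function $1/(1+t^2)$ has Fourier transform $\pi e^{-|\xi|}$. Multiply this transform by a smooth, real, even cutoff that is supported in $[-1,1]$ and equals $1$ near $0$. The result is the transform of some $w\in E$ that differs from $1/(1+t^2)$ by a Schwartz function. Thus $|t|^3w'(t)\to2$ as $t\to-\infty$. For every Schwartz function $x\in E$ and every $\varepsilon>0$, it follows that $x+\varepsilon w$ belongs to some $C_s$. Since the Schwartz functions in $E$ are dense in $E$, the proof is complete. ∎

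Put
$$M(s)=\exp\bigl(2-2\cdot9^{\,e^s}\bigr),\qquad\mu=-M'.$$
Then $M$ decreases from $1$ to $0$, and $\mu$ is a continuous, strictly positive probability density. Define
$$\varphi(x)=\Bigl(\int_{\mathbb R}d(x,C_s)^2\mu(s)\,ds\Bigr)^{1/2},\qquad V=\tfrac12\varphi^2.$$
The function $\varphi$ is continuous and $1$-homogeneous. It is convex by Minkowski's inequality. Lemma 3.2 gives
$$0<\varphi(x)<\|x\|,\qquad\forall x\ne0, \tag{3.2}$$
and, for all $x\in E$ and $y\in C_s$,
$$\sqrt{M(s)}\,d(x,C_s)\le\varphi(x),\qquad\varphi(y)\le\sqrt{M(s)}\,\|y\|. \tag{3.3}$$
The function $V$ is convex and has the nonexpansive gradient
$$\nabla V(x)=\int_{\mathbb R}(x-P_sx)\mu(s)\,ds.$$
The integrand is continuous in $s$ because $P_s=U_sP_0U_{-s}$.

Let $\psi$ be given by Lemma 2.3, so that $\|\nabla\psi\|=\varphi$. Both $F=\nabla V$ and $F=\nabla\psi$ are firmly nonexpansive, are $1$-homogeneous, and satisfy
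$$\|Fx\|^2\le\varphi(x)^2\le\langle Fx,x\rangle. \tag{3.4}$$
Indeed, in each case one of these relations is an equality, and the other follows from firm nonexpansiveness.

The next lemma shows that neither mapping has an approximate eigenvalue in $(0,1)$.

**Lemma 3.3** *Let $F=\nabla V$ or $F=\nabla\psi$. Then*
$$\kappa_F(\zeta):=\inf_{\|x\|=1}\|Fx-\zeta x\|>0,\qquad\forall\zeta\in(0,1).$$

*Proof* *Case 1: $F=\nabla V$.* Let $\|x\|=1$. By Lemma 3.2, $\nu(ds)=D_x'(s)\,ds$ is a probability measure on $\mathbb R$. Integration by parts gives
$$\langle Fx,x\rangle=\int D_x\,\mu\,ds=\int M\,d\nu. \tag{3.5}$$
If $s\le r$, then $P_rx\in C_s$. The characterization of the projection gives $\langle x-P_sx,x-P_rx\rangle\ge D_x(s)$. Therefore,
$$\|Fx\|^2\ge2\int D_x(s)\mu(s)M(s)\,ds=\int M^2\,d\nu. \tag{3.6}$$
Next, we differentiate $V(U_{-r}x)=\frac12\int D_x(s+r)\mu(s)\,ds$ at $r=0$. By (3.1) and dominated convergence,
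$$\langle Fx,x'\rangle=\frac12\int\mu\,d\nu. \tag{3.7}$$

Put $R=\|Fx-\zeta x\|$. By (3.5) and (3.6), $\int(M-\zeta)^2d\nu\le R^2$. By (3.7) and (3.1),
$$\int\mu\,d\nu=2\langle Fx-\zeta x,x'\rangle\le2R.$$
Hence
$$R^2+2R\ge\inf_{s\in\mathbb R}\bigl\{(M(s)-\zeta)^2+\mu(s)\bigr\}.$$
The infimum is positive, because $\mu$ is continuous and positive while $M$ tends to $1$ and $0$ at the two ends of the line.

*Case 2: $F=\nabla\psi$.* Suppose that $\|x_k\|=1$ and $Fx_k-\zeta x_k\to0$. Then $2V(x_k)\to\zeta^2$ and $2\psi(x_k)\to\zeta$. Consider
$$W(x)=2V(x)\|x\|^2-4\psi(x)^2=\|Fx\|^2\|x\|^2-\langle Fx,x\rangle^2\ge0.$$
We have $W(x_k)\to0$. The gradient
$$\nabla W(x)=2\|x\|^2\nabla V(x)+4V(x)x-8\psi(x)Fx$$
is Lipschitz on bounded sets. So, for a sufficiently small fixed $r>0$,
$$0\le W\bigl(x_k-r\nabla W(x_k)\bigr)\le W(x_k)-\tfrac r2\|\nabla W(x_k)\|^2.$$
Thus $\nabla W(x_k)\to0$, which means that $\nabla V(x_k)-\zeta^2x_k\to0$. This contradicts Case 1. ∎

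The following result uses only the size of the displacement. The mapping need not be homogeneous or a gradient.

**Theorem 3.4** *Let $a,b>0$ and $\varepsilon\in(0,\frac12]$. There is $\delta>0$ with the following property. Let $F:E\to E$ be firmly nonexpansive, with*
$$a\varphi(x)^2\le\|x\|\,\|Fx\|,\qquad\|Fx\|\le b\varphi(x),\qquad\forall x\in E. \tag{3.8}$$
*If $\varphi(x_0)\le\delta\|x_0\|$, then every sequence (2.2) satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $n$.*

By (3.2), condition (3.8) holds whenever $a\varphi(x)\le\|Fx\|\le b\varphi(x)$ for all $x$. By (3.3) and Lemma 3.2, the open cone $\{x:\varphi(x)<\delta\|x\|\}$ is nonempty.

*Proof* The assumptions are preserved when $F$ is replaced by $x\mapsto F(rx)/r$ with $r>0$. We may therefore assume that $\|x_0\|=1$. By (2.3),
$$\|x_n\|\le1,\qquad\sum_n\tau_n\|Fx_n\|^2\le1.$$
Put $\eta_k=\sqrt{M(\log k)}=\exp(1-9^k)$. Then $\eta_k\le1/k$ and $\eta_{k+1}\le\eta_k^9$. Choose $k_0\ge24$ such that
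$$\sum_{k\ge k_0}\ell_k\le\varepsilon,\qquad\text{where }\ \ell_k=\frac{36}{k^2}+\frac{2b}{a^2}\eta_{k+1},$$
and take $\delta=\eta_{k_0}^2$.

For $k\ge k_0$, let $n_k$ be the first index with $\varphi(x_n)\le\eta_k^2$, and let $n_k=\infty$ if there is none. Then $0=n_{k_0}\le n_{k_0+1}\le\cdots$. We claim that, if $n_k<\infty$ and $\|x_{n_k}\|\ge\frac12$, then
$$\|x_n\|\ge\|x_{n_k}\|-\ell_k\quad\text{for all finite }n\text{ with }n_k\le n\le n_{k+1}. \tag{3.9}$$

To prove this, put
$$x=x_{n_k},\qquad y=U_{\log(k+2)-\log k}\,P_{\log k}\,x,\qquad z=2y.$$
Then $z\in C_{\log(k+2)}$ and $\|z\|\le2$. By (3.1), (3.3) and (3.8),
$$\|x-y\|\le\eta_k+\frac2k\le\frac3k\le\frac18,\qquad\|Fz\|\le2b\eta_{k+2}.$$
For $i<n_{k+1}$ we have $\|Fx_i\|\ge a\varphi(x_i)^2\ge a\eta_{k+1}^4$. Hence $\sum_{i<n}\tau_i\le a^{-2}\eta_{k+1}^{-8}$ for $n\le n_{k+1}$. Nonexpansiveness of $I-\tau_iF$ gives $\|x_{i+1}-z\|\le\|x_i-z\|+\tau_i\|Fz\|$. For $n$ as in (3.9), it follows that
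$$\|x_n-z\|\le\|x-z\|+\frac{2b}{a^2}\eta_{k+1}. \tag{3.10}$$

On the other hand,
$$\|x-z\|^2-(\|z\|-\|x\|)^2=4\bigl(\|x\|\|y\|-\langle x,y\rangle\bigr)\le2\|x-y\|^2,$$
and
$$\|x-z\|\ge\|z\|-\|x\|\ge\|x\|-2\|x-y\|\ge\tfrac14.$$
Dividing the first relation by $\|x-z\|+\|z\|-\|x\|\ge\frac12$, we get
$$\|x-z\|\le\|z\|-\|x\|+\frac{36}{k^2}.$$
Together with (3.10) and $\|x_n\|\ge\|z\|-\|x_n-z\|$, this proves (3.9).

By induction, $\|x_n\|\ge1-\sum_{i=k_0}^k\ell_i\ge1-\varepsilon$ whenever $n_k\le n\le n_{k+1}$. These ranges cover all $n$. Otherwise $n_k$ would equal one finite index $N$ for all large $k$. This would give $\varphi(x_N)=0$ and $\|x_N\|\ge\frac12$, contrary to (3.2). ∎

*Proof of Theorem 3.1* Let $\Phi=V$ or $\Phi=\psi$, and let $F=\nabla\Phi$. We first show that the sequences (2.2) from a given $x_0\in E\setminus\{0\}$ stay away from $0$, uniformly in $\{\tau_n\}$.

For $x\ne0$, put
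$$\theta(x)=\frac{2\Phi(x)}{\|x\|^2}=\frac{\langle Fx,x\rangle}{\|x\|^2}.$$
By (3.2) and (3.4), $0<\theta(x)<1$.

Consider one step $x^+=x-\tau Fx$ with $\|x\|=1$ and $\tau\in[0,1]$. Write $\theta=\theta(x)$ and $e=Fx-\theta x$, so that $e\perp x$. Then
$$x^+=(1-\tau\theta)(x-re),\qquad r=\frac{\tau}{1-\tau\theta},\qquad r(1-\theta)\le1.$$
In particular,
$$\|x^+\|\ge1-\tau\theta\ge(1-\theta)^\tau. \tag{3.11}$$
By (2.1), $2\Phi(x-re)\le\theta-(2r-r^2)\|e\|^2$. Since $\|x^+\|\le1$, we obtain
$$\theta-\theta(x^+)\ge\frac{r\bigl(2-r(1-\theta)\bigr)\|e\|^2}{1+r^2\|e\|^2}\ge\frac{\tau(1-\tau\theta)\|e\|^2}{\|x^+\|^2}\ge\tau(1-\theta)\kappa_F(\theta)^2. \tag{3.12}$$

By homogeneity, these estimates apply to every step of (2.2). Put $\theta_n=\theta(x_n)$ and $t_n=\sum_{i<n}\tau_i$. Then no iterate vanishes, $\{\theta_n\}$ is nonincreasing, and
$$\|x_n\|\ge(1-\theta_0)^{t_n}\|x_0\|. \tag{3.13}$$

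By (3.4), $F$ satisfies (3.8) with $a=b=1$. Take $\delta$ from Theorem 3.4 with $\varepsilon=\frac12$. Let $N$ be the first index with $\theta_N\le\delta^2$, and let $N=\infty$ if there is none. If $N$ is finite, then $\varphi(x_N)\le\delta\|x_N\|$ by (3.4), and so
$$\|x_n\|\ge\tfrac12\|x_N\|,\qquad\forall n\ge N. \tag{3.14}$$
This settles the case $\theta_0\le\delta^2$.

Suppose that $\theta_0>\delta^2$. The function $\kappa_F$ is $1$-Lipschitz, so by Lemma 3.3 it has a positive minimum $\kappa$ on $[\delta^2,\theta_0]$. Summing (3.12) gives
$$t_n\le t_*:=\frac1{(1-\theta_0)\kappa^2}\quad\text{for all finite }n\le N.$$
By (3.13) and (3.14),
$$\|x_n\|\ge\tfrac12(1-\theta_0)^{t_*}\|x_0\|,\qquad\forall n=0,1,2,\dots.$$
This bound does not depend on $\{\tau_n\}$.

If $H$ is separable, identify it with $E$ and take $f=\psi/2$. Then $\|x-Tx\|=\varphi(x)/2$, so (i) follows from Lemma 2.1, the convexity of $\varphi$, and (3.2). Statement (ii) follows from the bound just proved and Lemma 2.2, with $F=\nabla\psi$ and $\tau_n=\sigma_n/2$. Since $g=V/4$, statement (iii) follows in the same way with $F=\nabla V$ and $\tau_n=\sigma_n/4$.

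In general, $H$ is an orthogonal sum of copies of $E$. For $x=(x^{(i)})$, take $f(x)=\frac12\sum_i\psi(x^{(i)})$. The gradients of $f$ and $g$ act coordinatewise, and
$$\|x-Tx\|=\tfrac12\Bigl(\sum_i\varphi(x^{(i)})^2\Bigr)^{1/2}$$
is convex. The lower bounds follow by looking at one nonzero coordinate of $x_0$, and the other assertions follow as before. This completes the proof. ∎

**Corollary 3.5** *Let $f$ and $T$ be as in Theorem 3.1, and let $x_0\ne0$.*

- (i) *The solution of $\dot u=-\nabla f(u)$, $u(0)=x_0$, stays at distance at least $c(x_0)$ from the unique minimizer $0$ of $f$.*
- (ii) *The iterates $x_n=T^nx_0$ and their Cesàro means $\bar x_n=\frac1{n+1}\sum_{k=0}^nx_k$ converge weakly to $0$. Neither sequence has a strongly convergent subsequence.*

*Proof* (i) Since $\nabla f$ is Lipschitz, $u(t)=\lim_n(I-\frac tn\nabla f)^nx_0$. Now apply Theorem 3.1(ii).

(ii) By Theorem 3.1(ii), it suffices to show that $x_n-\bar x_n\to0$. Put $d_k=\|x_{k+1}-x_k\|$. By (2.1), $\sum_{k\ge n}d_k^2\le2f(x_n)$. By (2.3), $\sum_nf(x_n)<\infty$. Hence $\sum_k(k+1)d_k^2<\infty$. Since $\{d_k\}$ is nonincreasing, $(k+1)d_k\to0$. Therefore,
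$$\|x_n-\bar x_n\|\le\frac1{n+1}\sum_{k<n}(k+1)d_k\to0.\qquad∎$$

## 4 Applications

In this section, $H$, $f$, $T$ and $c(x_0)$ are as in Theorem 3.1. We first turn the example into an SFP. This reverses the passage from projections to proximal mappings made in [13, 14].

**Theorem 4.1** *Let $K=H\times\mathbb R$ and $Ax=(x,0)$, and let $L=H\times\{0\}$. There is a closed convex cone $Q\subset K$ such that $L\cap Q=\{0\}$ and*
$$\tfrac12d(Ax,Q)^2=f(x),\qquad A^*(I-P_Q)A=I-T. \tag{4.1}$$
*Moreover, the following statements hold.*

- (i) *For the SFP (1.1) with $C=H$, the CQ algorithm (1.3) converges weakly but not strongly for every $x_0\ne0$ and every $\lambda\in(0,2)$.*
- (ii) *For $z\in K$, the sequence $(P_QP_L)^nz$ converges strongly if and only if $P_Lz=0$.*

*Proof* Let $j$ be the function associated with $f$ in Lemma 2.1. Conjugation preserves $2$-homogeneity, so $j$ is $2$-homogeneous. Also $j\ge f\ge0$, and $j(0)=0$ because $T0=0$ and $f(0)=0$.

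The function $p=\sqrt{2j}$, with values in $[0,\infty]$, is lower semicontinuous and $1$-homogeneous. The set $\{p\le1\}$ is convex, so $p$ is convex. Thus
$$Q=\{(y,r)\in K:p(y)\le r\}$$
is a closed convex cone. By Lemma 2.1,
$$d(Ax,Q)^2=\min_y\bigl\{\|x-y\|^2+2j(y)\bigr\}=2f(x),\qquad P_QAx=\bigl(Tx,p(Tx)\bigr).$$
This proves (4.1). Since $f$ vanishes only at $0$, we have $L\cap Q=\{0\}$. Statement (i) is now Theorem 3.1(ii). Statement (ii) follows from the same theorem, because $P_LP_QA=AT$. ∎

The exception in (ii) is unavoidable, since a point with $P_Lz=0$ is sent to $0$ by the first projection.

We now consider two problems, each with $\|A\|=1$ and with the unique solution $0$:

- (P1) the SCFP (1.2) with $K=H$, $A=S=I$ and the mapping $T$;
- (P2) the SFP of Theorem 4.1(i), for which (1.4) and (1.5) are used with $S=I$ and with $P_Q$ in place of $T$.

Both satisfy the assumptions on the data in [1, Theorem 3.1]. The demiclosedness assumed there holds for all nonexpansive mappings.

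**Theorem 4.2** *Apply (1.4) to (P1) or (P2), with $x_0\ne0$ and $h=\alpha I$, where $0\le\alpha<1$. Suppose that the parameters, which may be chosen adaptively, satisfy*
$$\alpha_n,\beta_n,\epsilon_n\ge0,\qquad\gamma_n>0,\qquad\alpha_n+\beta_n+\gamma_n=1,\qquad0\le\lambda_n\le\frac2{1+2\epsilon_n}.$$
*Then*
$$c(x_0)\,\pi_n\le\|x_n\|\le\|x_0\|\,\pi_n,\qquad\pi_n=\prod_{k<n}\bigl(1-(1-\alpha)\beta_k-\gamma_k\lambda_k\epsilon_k\bigr)>0. \tag{4.2}$$
*In particular, $x_n\to0$ if and only if $\sum_n(\beta_n+\gamma_n\lambda_n\epsilon_n)=\infty$.*

*Proof* Put $G=I-T$ and $\omega_n=1-(1-\alpha)\beta_n-\gamma_n\lambda_n\epsilon_n$. By (4.1), the iteration for either problem is
$$x_{n+1}=\omega_nx_n-\gamma_n\lambda_nGx_n.$$
We have $1\ge\omega_n\ge\gamma_n(1-\lambda_n\epsilon_n)>0$. Since $G$ is $1$-homogeneous, the points $y_n=x_n/\pi_n$ satisfy
$$y_{n+1}=y_n-\sigma_nGy_n,\qquad\sigma_n=\frac{\gamma_n\lambda_n}{\omega_n}\le\frac{\lambda_n}{1-\lambda_n\epsilon_n}\le2. \tag{4.3}$$
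Theorem 3.1(ii) gives (4.2). Finally, $\pi_n\to0$ if and only if $\sum(1-\omega_n)=\infty$. ∎

If the term $Gx_n$ were deleted from the iteration and the same parameters were kept, the error would be exactly $\|x_0\|\pi_n$. Thus all the evaluations of $T$ together improve the error by only a bounded factor, which depends on $x_0$. The theorem applies to the Tikhonov schemes of [5, 6] on (P2), and to the single-step scheme of [7] with $h=\alpha I$ on (P1). For the step size (1.5) it gives the following.

**Corollary 4.3** *Apply (1.4)–(1.5) under (C1) to (P1) or (P2), with $h=\alpha I$, $0\le\alpha<1$, and any $x_0\ne0$. Then $v_n\ne0$ for all $n$, and (4.2) holds. The sequence $\{x_n\}$ always converges weakly to $0$. It converges strongly if and only if (C2) holds.*

*Proof* Suppose that $x_n\ne0$. For both problems,
$$0<2g_n\le\langle v_n,x_n\rangle.$$
This follows from firm nonexpansiveness for (P1), and from (4.1) and homogeneity for (P2). In particular, $v_n\ne0$. Moreover,
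$$\|v_n\|^2-\epsilon_n\langle v_n,x_n\rangle=\|Gx_n\|^2+\epsilon_n\langle Gx_n,x_n\rangle\ge0.$$
Hence $\|v_n\|^2\ge2\epsilon_ng_n\ge\epsilon_n\rho_ng_n$, and so
$$\lambda_n\le\frac1{1+\epsilon_n}\le\frac2{1+2\epsilon_n}.$$
The estimate (4.2) for $x_{n+1}$ involves only the steps up to $n$, so $x_{n+1}\ne0$. By induction, Theorem 4.2 applies to the whole sequence. Since $\gamma_n\lambda_n\epsilon_n\le\beta_n$, we have $x_n\to0$ if and only if (C2) holds.

It remains to prove weak convergence when $\sum\beta_n<\infty$. In this case $\pi_n$ has a positive limit. Suppose that the steps $\sigma_n$ in (4.3) are summable. Then $\{x_n\}$ converges strongly to a nonzero point, and (1.5) and (C1) give $\liminf\gamma_n\lambda_n>0$. This is impossible, because $\sigma_n\ge\gamma_n\lambda_n$. Thus $\sum\sigma_n=\infty$, and $x_n\rightharpoonup0$ by Theorem 3.1(ii). ∎

**Remark 4.4** In [1], the vector $A^*(I-T)Ax$ is identified with the gradient of $\frac12\|(I-T)Ax\|^2$. This is correct for projections but not in general, as $A=I$, $T=\frac12I$ shows. The distinction does not affect our conclusions. By Theorem 3.1(iii), the last two proofs also apply to (P1) with the true gradient $G=\nabla g$, for which $\langle Gx,x\rangle=2g(x)$.

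## 5 Sharpness

The phenomenon cannot occur in finite dimensions, where weak and strong convergence coincide. We record two further limits on Theorem 3.1. First, no example can have $c(x_0)$ equal to a fixed multiple of $\|x_0\|$.

**Proposition 5.1** *Let $T\ne I$ be any firmly nonexpansive mapping on a real Hilbert space with $T0=0$. Then*
$$\inf_{x\ne0}\ \lim_{n\to\infty}\frac{\|T^nx\|}{\|x\|}=0.$$

*Proof* The norms $\|T^nx\|$ are nonincreasing in $n$. If the assertion fails, there is $c>0$ with $\|T^nx\|\ge c\|x\|$ for all $x$ and $n$. Then $\langle Tx,x\rangle\ge c^2\|x\|^2$. So $T$ is continuous, monotone and coercive, and it is surjective by the Browder–Minty theorem.

Choose $y_0$ with $r=\|y_0-Ty_0\|>0$, and choose $y_{n+1}$ with $Ty_{n+1}=y_n$. Nonexpansiveness gives $\|y_{n+1}-y_n\|\ge r$. Firm nonexpansiveness then gives $\|y_{n+1}\|^2\ge\|y_n\|^2+r^2$. Hence
$$\|y_0\|=\|T^ny_n\|\ge cr\sqrt n$$
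for all $n$, a contradiction. ∎

For the mapping of Theorem 3.1, the ratio in Proposition 5.1 is therefore positive at every nonzero point and has infimum $0$. By Theorem 3.4, its supremum is $1$.

**Remark 5.2** Second, the convex displacement in Theorem 3.1 cannot be made even. Convex lower semicontinuous functions that are bounded below are determined, up to an additive constant, by the norms of their minimal subgradients [24]. So if $\|\nabla f\|$ were even, then $f$ would be even and $T$ would be odd. The iterates of an odd firmly nonexpansive mapping converge strongly [8].

## 6 Conclusion

We have constructed a proximal mapping with convex displacement, and an associated split feasibility problem, whose unregularized iterations approach the unique solution in norm only if they start there. On these examples, with $h=\alpha I$ and $0\le\alpha<1$, the condition $\sum\beta_n=\infty$ in [1] is necessary for every nonzero starting point, and (4.2) gives the exact order of the error. Our results concern effective step sizes in $[0,2]$, which include those produced by (1.5). We make no claim about unbounded step sizes or about other contractions $h$.
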